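# A Short Proof of the Communication Complexity of Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A supplier steers $N$ users with strongly concave utilities toward an optimal allocation of one resource by a deterministic one-way broadcast. Magnússon, Enyioha, Li, Fischione, and Tarokh determined the best worst-case primal and dual accuracy after an integer number $b$ of bits, and gave formulas for the number of bits needed for accuracy $\epsilon$. This paper gives a short proof that uses no duality theory and quotes no auxiliary result. All four formulas follow from locating one clearing price. The $\epsilon$-formulas are proved as exact thresholds for integer bit budgets. Under the first-hitting-time definition printed in the original manuscript they are not equalities: the true value is shown to be strictly larger, by at most one bit. The same viewpoint shortens the analysis of schemes that must never exceed the capacity. For these schemes, with $b$ known in advance and the other parameters fixed, the optimal primal error is $\Theta(1/b)$.**

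## I. INTRODUCTION

Prices are a standard way to share a resource in a network. The supplier announces a price, each user chooses how much to consume, and the supplier adjusts the price after measuring total consumption. When the broadcast channel is slow, the relevant cost of this procedure is the number of bits sent.

Magnússon et al. [1], [2] studied this cost for a single supplier. Their main theorem [1, Theorem 1] says that the optimal worst-case error halves with every bit, and it gives the exact constants. They also showed that convergence is only polynomial if demand must stay within capacity at every iteration [1, Theorems 3 and 4].

The ideas behind these results have a long history. Tsitsiklis and Luo [3] studied the communication complexity of convex minimization, and counting possible messages is a standard source of lower bounds. The worst-case optimality of bisection is classical [4]. The price certificate of optimality used below is Everett's [5]. One-bit primal feasible codes, including time-invariant ones, appear in [6] together with a worst-case lower bound on the number of bits. Feasible pricing in more general networks is studied in [7].

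### A. Contributions of This Work

The main contribution is a simpler proof of [1, Theorem 1], contained entirely in Section III. The proof in [1], which is the only earlier one known to us, quotes strong duality and a smoothness theorem for the dual function. It then separates interior from boundary optima, proves a covering lemma, and gives separate lower bound arguments for the two complexity measures.

We keep the bisection scheme and the quadratic test problems of [1], and remove those steps. One elementary lemma attaches a clearing price to every primal or dual problem. The lower bound is then a pigeonhole argument, the upper bound is a one-line induction, and the four formulas follow together.

One point in the original statement needs correction. Its $\epsilon$-formulas are exact thresholds for integer budgets, which is the form in which the proof in [1] treats them. They are false as equalities for the quantities in [1, Definition 4]. We prove the threshold form in Theorem 1, and bound the discrepancy for the printed definition in Proposition 1.

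Section IV gives a short proof of the primal feasible results [1, Theorems 3 and 4]. It replaces the piecewise power functions and the six-step convergence analysis of [1] by quadratic utilities and a constant step. It also improves the primal upper bound from $\mathcal O(1/\sqrt b)$ to $\mathcal O(1/b)$ and supplies a matching lower bound.

Statement numbers and remarks on definitions refer to the manuscript [1]. The journal version [2] may differ.

### B. Notation and Definitions

We write $\mathbb N_0=\mathbb N\cup\{0\}$, $\|\cdot\|$ for the 2-norm, and $[z]_0^P$ for the projection of $z$ onto $[0,P]$. A differentiable function $U$ is $\mu$-concave if $U'(z)-U'(y)\ge\mu(y-z)$ whenever $y>z$. Throughout, $\mu,P>0$ and $N\in\mathbb N$ are fixed, and $L=N/\mu$.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

This section recalls the model of [1].

### A. Resource Allocation Problems

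The primal problem is

$$
\text{maximize } U(\mathbf x)=\sum_{i=1}^N U_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i\le C,\quad x_i\in[m_i,M_i]. \tag{1}
$$

**Definition 1.** *The primal class $\mathcal R$ consists of the problems (1) with $\sum_i m_i\le C\le\sum_i M_i$ in which every $U_i$ is $\mu$-concave and satisfies $U_i'(m_i)\le P$. The unique solution is denoted by $\mathbf x^\star$.*

**Definition 2.** *The dual class $\mathcal D$ consists of the convex functions $D:\mathbb R_+\to\mathbb R$ that have an $L$-Lipschitz derivative and attain their minimum $D^\star$ over $\mathbb R_+$ at some point of $[0,P]$. The set of minimizers is denoted by $\mathcal P^\star$.*

For a primal problem, the demand of user $i$ at price $p$ and the supplier's measurement are

$$
x_i(p)=\underset{x\in[m_i,M_i]}{\operatorname{argmax}}\ \big(U_i(x)-px\big),\qquad g(p)=C-\sum_{i=1}^N x_i(p). \tag{2}
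$$

For a dual problem the measurement is $g(p)=D'(p)$. We will not need the fact that the dual function of a problem in $\mathcal R$ lies in $\mathcal D$.

### B. Communication Model and Algorithms

**Definition 3.** *A quantization scheme $q$ consists of a price $p(0)\in[0,P]$ and maps $\theta_t:\mathbb R^{t+1}\to\mathcal V_t$ for $t\in\mathbb N_0$, where each $\mathcal V_t\subset\mathbb R$ is a finite set with at least two elements. The set of all schemes is $\mathcal Q$.*

A scheme generates the prices

$$
\Delta(t)=\theta_t\big(g(p(0)),\dots,g(p(t))\big),\qquad p(t+1)=[p(t)-\Delta(t)]_0^P, \tag{3}
$$

and the users consume $\mathbf x(p(t))$. Reaching $p(t)$ costs $c_q(t)=\sum_{\tau<t}\log_2|\mathcal V_\tau|$ bits. A budget of $b\ge0$ bits therefore reaches iteration

$$
T(q,b)=\max\{t\in\mathbb N_0: c_q(t)\le b\}\le b .
$$

### C. Communication Complexity

The primal error of a price $p$ is $\|\mathbf x(p)-\mathbf x^\star\|$. Its dual error is $\operatorname{dist}(p,\mathcal P^\star)$, and its dual objective error is $D(p)-D^\star$. These are indicated by the superscripts Prim, Dual, and DualObj. Suprema below are over $\mathcal R$ in the first case and over $\mathcal D$ in the other two.

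**Definition 4.** *For $\bar{\mathcal Q}\subseteq\mathcal Q$, the $b$-complexity and the $\epsilon$-complexity are*

$$
\mathcal B(\bar{\mathcal Q},b)=\inf_{q\in\bar{\mathcal Q}}\ \sup\ \big\{\text{error of }p(T(q,b))\big\},\qquad
\mathcal E(\bar{\mathcal Q},\epsilon)=\inf_{q\in\bar{\mathcal Q}}\ \sup\ c_q(T_\epsilon+1),
$$

*where $T_\epsilon$ is the first iteration with error at most $\epsilon$. The cost is infinite if there is no such iteration.*

## III. COMMUNICATION COMPLEXITY OF RESOURCE ALLOCATION

### A. General Communication Complexity

**Theorem 1.** *For $\epsilon>0$ put*

$$
B_1(\epsilon)=\log_2\left\lceil\frac{P\sqrt N}{2\mu\epsilon}\right\rceil,\qquad B_2(\epsilon)=\log_2\left\lceil\frac{P}{2\epsilon}\right\rceil .
$$

*For every $b\in\mathbb N_0$,*

$$
\mathcal B^{\rm Prim}(\mathcal Q,b)=\frac{P\sqrt N}{\mu2^{b+1}},\qquad \mathcal B^{\rm Dual}(\mathcal Q,b)=\frac{P}{2^{b+1}}, \tag{4}
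$$

*and*

$$
\mathcal B^{\rm Prim}(\mathcal Q,b)\le\epsilon\iff b\ge B_1(\epsilon),\qquad \mathcal B^{\rm Dual}(\mathcal Q,b)\le\epsilon\iff b\ge B_2(\epsilon). \tag{5}
$$

*The forward implications in (5) hold for all real $b\ge0$. A single scheme attains both values in (4) for all $b\in\mathbb N_0$.*

*Proof:* Let $\kappa=\sqrt N/\mu$ in the primal case and $\kappa=1$ in the dual case. Lemmas 2 and 3 below give, for real $b\ge0$,

$$
\frac{\kappa P}{2\lfloor 2^b\rfloor}\le\mathcal B(\mathcal Q,b)\le\frac{\kappa P}{2^{\lfloor b\rfloor+1}} .
$$

The two sides agree for integer $b$, which proves (4). The left side is at most $\epsilon$ exactly when $2^b\ge\lceil\kappa P/(2\epsilon)\rceil$, which proves (5). ∎

The notation $\kappa$ is kept for the rest of the paper.

### B. The Clearing Price

**Lemma 1.** *For every problem in $\mathcal R$ or $\mathcal D$, the function $g$ is nondecreasing and $L$-Lipschitz, and there is $s\in[0,P]$ such that, for $p\in[0,P]$,*

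$$
g(p)\ge0\iff p\ge s. \tag{6}
$$

*In the dual case $s\in\mathcal P^\star$. In the primal case every $x_i(\cdot)$ is nonincreasing and $\mathbf x(s)=\mathbf x^\star$. The dual error, respectively the primal error, of $p$ is at most $\kappa|p-s|$.*

*Proof:* In the primal case, suppose that $y=x_i(p)$ exceeds $z=x_i(p')$. Then $y>m_i$ and $z<M_i$, so $U_i'(y)\ge p$ and $U_i'(z)\le p'$. Hence

$$
p'-p\ge U_i'(z)-U_i'(y)\ge\mu(y-z).
$$

Thus $x_i(\cdot)$ is nonincreasing and $1/\mu$-Lipschitz, so $g$ is nondecreasing and $L$-Lipschitz. Also $U_i'(m_i)\le P$ gives $x_i(P)=m_i$, so $g(P)\ge0$. In the dual case these three properties of $g$ are immediate from Definition 2.

Let $s$ be the least price in $[0,P]$ with $g(s)\ge0$. Then (6) holds, and $s\,g(s)=0$ by continuity. In the dual case $D'$ is negative before $s$ and nonnegative after it, so $s\in\mathcal P^\star$. In the primal case $\mathbf x(s)$ is feasible, and by (2) every feasible $\mathbf y$ satisfies

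$$
U(\mathbf y)\le U(\mathbf y)+s\Big(C-\sum_i y_i\Big)\le U(\mathbf x(s))+s\,g(s)=U(\mathbf x(s)).
$$

So $\mathbf x(s)=\mathbf x^\star$, and each coordinate of $\mathbf x(p)-\mathbf x^\star$ has size at most $|p-s|/\mu$. ∎

We call $s$ the *clearing price*.

### C. General Lower Bound

The following is Example 1 of [1], parametrized by its clearing price.

**Example 1.** *For $s\in[0,P]$, let $R_s\in\mathcal R$ have $U_i(x)=Px-\mu x^2/2$ on $[0,P/\mu]$ and $C=L(P-s)$. Let $D_s(p)=L(p-s)^2/2$, which lies in $\mathcal D$. For $p\in[0,P]$ we have $x_i(p)=(P-p)/\mu$. Hence both problems have $g(p)=L(p-s)$, clearing price $s$, and error exactly $\kappa|p-s|$.*

**Lemma 2 (Lower Bound).** *Let $q\in\mathcal Q$, $b\ge0$, and $K=\lfloor2^b\rfloor$. For some $s\in[0,P]$, the error of $p(T(q,b))$ on $R_s$ and on $D_s$ is at least $\kappa P/(2K)$.*

*Proof:* The price $p(T(q,b))$ is determined by the messages sent before it, so it takes at most $K$ values. Two of the $K+1$ choices $s=0,P/K,2P/K,\dots,P$ therefore lead to the same price. These two are at least $P/K$ apart, so one of them is at least $P/(2K)$ from that price. ∎

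### D. General Upper Bound

**Lemma 3 (Upper Bound).** *Let $p(0)=P/2$. Let $\Delta(t)=P/2^{t+2}$ if $g(p(t))\ge0$, and $\Delta(t)=-P/2^{t+2}$ otherwise. This scheme has $T(q,b)=\lfloor b\rfloor$, and on every problem the error of $p(t)$ is at most $\kappa P/2^{t+1}$.*

*Proof:* Each message is one bit. By Lemma 1 it suffices to show that $|p(t)-s|\le P/2^{t+1}$, which is clear for $t=0$. Suppose that $|p(t)-s|\le2a$, where $a=P/2^{t+2}$. By (6) the step has length $a$ and does not point away from $s$, so

$$
|p(t+1)-s|\le\big|\,|p(t)-s|-a\,\big|\le a. \qquad ∎
$$

This completes the proof of Theorem 1.

### E. The First-Hitting-Time Measure

The manuscript [1] states the $\epsilon$-formulas as $\mathcal E^{\rm Prim}(\mathcal Q,\epsilon)=B_1(\epsilon)$ and $\mathcal E^{\rm Dual}(\mathcal Q,\epsilon)=B_2(\epsilon)$. However, $\mathcal E$ accepts any accurate iterate, not only the last one, and it also charges for the message sent after that iterate. As a result, both equalities fail for every $\epsilon$.

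**Proposition 1.** *Let $\epsilon>0$ and $n=\lceil\kappa P/(2\epsilon)\rceil$, so that $\log_2 n$ is $B_1(\epsilon)$ in the primal case and $B_2(\epsilon)$ in the dual case. In both cases,*

$$
\log_2n<\log_2(n+1)\le\mathcal E(\mathcal Q,\epsilon)\le\lceil\log_2(n+1)\rceil\le\log_2n+1 .
$$

*Proof:* See Appendix A. ∎

Appendix B shows that the restriction to integer budgets in (5) cannot in general be dropped.

## IV. PRIMAL FEASIBLE QUANTIZATION SCHEMES

### A. Communication Complexity of PF-Quantization Schemes

**Definition 5.** *A scheme is primal feasible (PF) if $g(p(t))\ge0$ for all $t\in\mathbb N_0$ on every problem in $\mathcal R$. The set of these schemes is $\mathcal Q^{\rm PF}$.*

**Theorem 2.** *For every $b\in\mathbb N$,*

$$
\frac{LP}{b+N}\le\mathcal B^{\rm Prim}(\mathcal Q^{\rm PF},b)\le\frac{LP}{b}, \tag{7a}
$$

$$
\mathcal B^{\rm Dual}(\mathcal Q^{\rm PF},b)=P, \tag{7b}
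$$

$$
\frac{LP^2}{4b+2}\le\mathcal B^{\rm DualObj}(\mathcal Q^{\rm PF},b)\le\frac{LP^2}{b}. \tag{7c}
$$

*For every $\epsilon>0$,*

$$
\mathcal E^{\rm Prim}(\mathcal Q^{\rm PF},\epsilon)\le\lceil LP/\epsilon\rceil+1,\qquad\mathcal E^{\rm DualObj}(\mathcal Q^{\rm PF},\epsilon)\le\lceil LP^2/\epsilon\rceil+1,
$$

*and $\mathcal E^{\rm Dual}(\mathcal Q^{\rm PF},\epsilon)=\infty$ if $\epsilon<P$.*

*Proof:* The lower bounds follow from Lemma 4, since $T(q,b)\le b$. For $\epsilon<P$, part b) of that lemma, with $\delta$ small, makes $T_\epsilon$ exceed any given $b$.

The upper bound in (7b) is trivial, and the others follow from Lemma 5. For the bounds on $\mathcal E$, apply that lemma with $b=\lceil LP/\epsilon\rceil$ and $b=\lceil LP^2/\epsilon\rceil$. ∎

These bounds imply all the statements of [1, Theorems 3 and 4 and Corollary 1].

### B. Lower Bounds for PF-Quantization Schemes

A supplier that keeps measuring the same small surplus can lower the price only slowly, because demand might begin to rise just below the prices already tried.

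**Example 2.** *For $h_1,\dots,h_N\in[0,P]$ and $\delta\in(0,P]$, let $U_i(x)=h_ix-\mu x^2/2$ on $[0,P/\mu]$ and $C=L\delta$. This problem lies in $\mathcal R$, and $x_i(p)=\max\{h_i-p,0\}/\mu$. In particular, $g(p)=L\delta$ for $p\ge\max_ih_i$.*

**Lemma 4.** *Let $q\in\mathcal Q^{\rm PF}$ and $b\in\mathbb N$.*

*a) On some problem in $\mathcal R$, the primal error is $LP/(b+N)$ at all iterations $t\le b$.*

*b) For $0<\delta\le P/(b+1)$, there is a problem in $\mathcal D$ on which, at all iterations $t\le b$, the dual error is at least $P-b\delta$ and the dual objective error is at least $L\delta\big(P-(b+\tfrac12)\delta\big)$. For $\delta=P/(2b+1)$ the last quantity is $LP^2/(4b+2)$.*

*Proof:* Fix $0<\delta\le P/(b+1)$. Let $\pi(t)$ be the prices that $q$ produces when every measurement equals $L\delta$. We claim that

$$
\pi(t)\ge P-t\delta\qquad\text{for }0\le t\le b. \tag{8}
$$

Feasibility on Example 1 with $s=P$ forces $\pi(0)=P$. Suppose that (8) holds up to some $t<b$, and take Example 2 with every $h_i$ equal to $h=P-t\delta$. Its measurements at $\pi(0),\dots,\pi(t)$ all equal $L\delta$, so its next price is $\pi(t+1)$. Its clearing price is $h-\delta$, so feasibility gives $\pi(t+1)\ge h-\delta$. This proves (8).

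Consequently, every problem with $g=L\delta$ on $[P-b\delta,P]$ has $p(t)=\pi(t)\ge P-b\delta$ for all $t\le b$.

a) Put $\delta=P/(b+N)$. Take Example 2 with $h_1=N\delta=P-b\delta$ and all other $h_i=0$. Then $\mathbf x(p(t))=\mathbf 0$ for $t\le b$. The clearing price is $0$, so $\mathbf x^\star=(L\delta,0,\dots,0)$ and the error is $L\delta$.

b) Take $D$ with $D'(p)=L\min\{p,\delta\}$. Its only minimizer is $0$. For $p\ge P-b\delta\ge\delta$ we have $g(p)=L\delta$ and $D(p)-D^\star=L\delta(p-\delta/2)$. ∎

The function in part b) is the Huber function. Drori and Teboulle [8] used it as a worst case for gradient descent, with the same constant $1/(4b+2)$.

### C. Upper Bounds for PF-Quantization Schemes

The next scheme is the rule of [1, Lemma 4] with its step held fixed; compare the time-invariant codes of [6]. Unlike the scheme in [1], it is tuned to $b$, which Definition 4 allows.

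**Lemma 5.** *Let $b\in\mathbb N$, $\delta=P/b$, and $p(0)=P$. Let $\Delta(t)=\delta$ if $g(p(t))\ge L\delta$, and $\Delta(t)=0$ otherwise. This one-bit scheme is PF. At iteration $b$ its primal error is at most $LP/b$ and its dual objective error is at most $LP^2/b$.*

*Proof:* By Lemma 1, $g(P)\ge0$ and a step lowers $g$ by at most $L\delta$. Hence $g(p(t))\ge0$ and $p(t)\ge s$ for all $t$.

Put $p=p(b)$. If the first $b$ steps are all nonzero, then $p=0=s$ and the errors vanish. Otherwise the price has stopped at a point where $g(p)<L\delta$. Since $x_i(s)\ge x_i(p)$ for every $i$,

$$
\|\mathbf x(p)-\mathbf x^\star\|\le\sum_{i=1}^N\big(x_i(s)-x_i(p)\big)=g(p)-g(s)\le L\delta .
$$

In the dual case, convexity gives $D(p)-D^\star\le g(p)(p-s)\le L\delta P$. ∎

## V. CONCLUSIONS

For one resource and deterministic one-way schemes, the results of [1] reduce to a search for the clearing price. Without a feasibility requirement, each bit halves the uncertainty about that price, and the pigeonhole principle shows that this is optimal. With the requirement, the price must approach from above in steps limited by the measured surplus. The optimal primal error is then asymptotic to $LP/b$. The exact value of $\mathcal E(\mathcal Q,\epsilon)$ within the bounds of Proposition 1, and the best constant in (7c), are not determined here.

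## APPENDIX A
## PROOF OF PROPOSITION 1

*Lower bound.* Let $q$ have finite worst-case cost. Its hitting times $T_\epsilon$ on the problems of Example 1 are then bounded. Let $T$ be the largest, so that the worst-case cost is at least $c_q(T+1)$.

Every message costs at least one bit. Hence the number $K$ of prices that can occur at iterations $0,\dots,T$ satisfies

$$
K\le\sum_{t=0}^T2^{c_q(t)}\le\sum_{t=0}^T\big(2^{c_q(t+1)}-2^{c_q(t)}\big)=2^{c_q(T+1)}-1 .
$$

Every $s\in[0,P]$ is within $\epsilon/\kappa$ of one of these prices. So $2K\epsilon/\kappa\ge P$, that is, $K\ge n$. Therefore $c_q(T+1)\ge\log_2(n+1)$.

*Upper bound.* Put $k=\lceil\log_2(n+1)\rceil$ and $\eta=P/(2(2^k-1))$. Then $\kappa\eta\le\epsilon$ and $2^{k-1}\le n$. Run the scheme of Lemma 3 with step lengths $a_t=2^{k-1-t}\eta$.

Initially $|p(0)-s|\le P/2=2a_0-\eta$. If $\eta<|p(t)-s|\le2a_t-\eta$, then

$$
|p(t+1)-s|\le\big|\,|p(t)-s|-a_t\big|\le a_t-\eta=2a_{t+1}-\eta .
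$$

Since $2a_{k-1}-\eta=\eta$, some iterate with $t\le k-1$ is within $\eta$ of $s$. By Lemma 1 its error is at most $\epsilon$. The cost is thus at most $k\le\log_2n+1$. ∎

## APPENDIX B
## FRACTIONAL BUDGETS

Let $\epsilon=P/6$ and $b=B_2(\epsilon)=\log_23$. This budget allows at most one message. Fix a scheme and put $\delta=P/10$.

If $p(0)\ge P/2$, consider the two functions with $D'(p)=L\min\{p-s,\delta\}$ and $s\in\{0,\,p(0)-\delta\}$. If $p(0)<P/2$, consider those with $D'(p)=L\max\{p-s,-\delta\}$ and $s\in\{p(0)+\delta,\,P\}$.

In either case both functions lie in $\mathcal D$ and give the same measurement at $p(0)$, so they give the same $p(1)$. Their unique minimizers are at least $2P/5$ apart. Hence $\mathcal B^{\rm Dual}(\mathcal Q,\log_23)\ge P/5>\epsilon$.
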